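# Exactly unbiased and efficient location invariant Hill-type estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** An explicit location and scale invariant Hill-type estimator is constructed from the $k+1$ largest observations. In the generalized Pareto model it is exactly unbiased for every $k\ge2$ and every real tail index $\gamma$. Its variance is $(1+o(1))\max\{\gamma^2,(1+\gamma)^2\}/k$, uniformly in $\gamma\in\mathbb R$, and no unbiased invariant estimator can do better. A uniformly minimum variance unbiased invariant estimator exists only for $k=2$. A second estimator has an explicit finite sample law, obtained from Selberg's integral. This law leads to exact confidence intervals, and to exactly unbiased, asymptotically efficient estimators of the logarithm of any quantile of the excesses. The index of the generalized extreme value distribution is also estimated efficiently and without bias.

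## 1. Introduction

This paper asks whether a location invariant estimator of the tail index can be exactly unbiased and fully efficient at the same time. Let $X_1,\dots,X_n$ be independent and identically distributed (i.i.d.) with distribution function (d.f.) $F$, and let $X_{(1)}\ge\dots\ge X_{(n)}$ be the order statistics in decreasing order. Put
$$h_\gamma(x)=(e^{\gamma x}-1)/\gamma ,$$
where expressions at $\gamma=0$ are always read as limits. If $F$ lies in the domain of attraction of the generalized extreme value (GEV) distribution $G_\gamma(x)=\exp\{-(1+\gamma x)^{-1/\gamma}\}$, its upper tail is approximated by a generalized Pareto (GP) distribution. This is the law of
$$\mu+\sigma h_\gamma(E),\qquad \mu\in\mathbb R,\ \sigma>0,\ \gamma\in\mathbb R, \tag{1.1}$$
with $E$ standard exponential.

For $\gamma>0$ the standard estimator is that of Hill (1975),
$$\frac1k\sum_{i=1}^k\ln X_{(i)}-\ln X_{(k+1)} .$$
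For strict Pareto data it is unbiased, has the smallest possible variance $\gamma^2/k$, and has an explicit law. A shift of the data destroys these properties. Fraga Alves (2001) obtained location invariance by applying Hill's formula to the $k_0=o(k)$ largest excesses over $X_{(k+1)}$. Li, Peng and Nadarajah (2008) combined her method with that of Caeiro and Gomes (2002). They showed that a tuning parameter, which depends on $\gamma$, removes the leading term of the bias. Their estimators are unbiased only asymptotically, and their rate is $\sqrt{k_0}=o(\sqrt k)$.

Efficient invariant estimators are known. For $\gamma>-1/2$ the maximum likelihood estimator has asymptotic variance $(1+\gamma)^2/k$ (Smith (1987), Drees et al. (2004)). So do the adaptively weighted estimators of Drees (1998) and Segers (2005). For the variance $\gamma^2/k$ below $-1/2$, see Falk (1995) and Zhou (2010). These are asymptotic results, and bias corrections such as that of Giles et al. (2016) remove only the term of order $1/k$.

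Exactly unbiased invariant estimators are also known. Write $L_{ij}=\ln(X_{(i)}-X_{(j+1)})$ for $i\le j$. McRobie (2013a) discovered that each of the "elemental" statistics
$$\xi_{ij}=jL_{i,j-1}-iL_{i+1,j}-(j-i)L_{ij},\qquad 1\le i<j, \tag{1.2}$$
has mean $\gamma$ under (1.1). He studied their combinations numerically and left the optimal combination open. Oorschot et al. (2023) proved asymptotic normality of U-statistics with kernel $\xi_{12}$. For the GEV distribution, the analogous statistics of McRobie (2013b) are not exactly unbiased.

To our knowledge, no estimator was known to have both properties in either model. Portnoy's (1977) theorem on the efficiency of unbiased estimators concerns exponential families, and in general even the best unbiased estimators may be inefficient (Pfanzagl (1993)).

We consider the following class. Let $\mathcal J$ be the set of probability densities $J\in C^2[0,1]$ with $J(1)=0$. For $J\in\mathcal J$ and $2\le k<n$, define
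$$\widehat\gamma_n(k,J)=\frac1{k-1}\sum_{j=2}^k\sum_{i=1}^{j-1}p_{ij}\,\xi_{ij},\qquad p_{ij}=\int_{(i-1)/(j-1)}^{i/(j-1)}J(u)\,du. \tag{1.3}$$
Up to a small correction, this is Hill's formula with $\ln X_{(j+1)}$ replaced by a weighted mean of the log-excesses over $X_{(j+1)}$; see (4.4). The idea of applying Hill's formula to a scale statistic appears in Beirlant et al. (1996).

We choose $J$ from order statistics lying below those to which (1.3) is applied. This adaptation creates no bias. Fix a sequence $\varepsilon=\varepsilon_k\in(0,1/4]$ with $\varepsilon\to0$ and $\ln(1/\varepsilon)=o(\ln k)$, for instance $\varepsilon=1/(4+\ln k)$. For $-1/2\le g\le1/\varepsilon$, let $J_g\in\mathcal J$ be given by
$$J_g(u)\propto\varphi_g\big(\varepsilon+(1-\varepsilon)u\big),\qquad \varphi_g(v)=v^g(1-v^g)/g. \tag{1.4}$$
Put $m=\lfloor k^{4/5}/4\rfloor$, $k_0=k-2m$ and
$$\widetilde g=\frac km\ln\frac{X_{(k_0+1)}-X_{(k-m+1)}}{X_{(k-m+1)}-X_{(k+1)}}-1,$$
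with $\widetilde g=0$ if $m=0$. Let $\widehat g$ be the point of $[-1/2,1/\varepsilon]$ nearest to $\widetilde g$. The proposed estimator is
$$\widehat\gamma_n^*(k)=\widehat\gamma_n(k_0,J_{\widehat g}). \tag{1.5}$$
Like the estimator of Fraga Alves it uses two levels, but here $k_0/k\to1$.

Section 2 states the results, Section 3 compares asymptotic variances, and Section 4 contains the proofs.

## 2. The main results

Unless stated otherwise, the sample comes from (1.1) with all three parameters unknown, and $2\le k<n$. Let $\mathcal U_k$ be the class of location and scale invariant functions of $X_{(1)},\dots,X_{(k+1)}$ that have mean $\gamma$ and finite variance for every $\gamma\in\mathbb R$. Their laws do not depend on $\mu$, $\sigma$ or $n$. We write $\|\cdot\|_r$ for the $L^r$ norm, $C$ for absolute constants, and
$$V(\gamma)=\max\{\gamma^2,(1+\gamma)^2\},\qquad K(J)=\max_{0\le r\le2}\sup|J^{(r)}|,$$
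$$\tau^2(\gamma,J)=\int_0^1\Big(\frac1v\int_0^v\frac{\gamma J(u)}{1-u^\gamma}\,du\Big)^2dv .$$

We begin with a distributional representation of (1.3), valid for all $k$ and $\gamma$.

**Theorem 2.1.** *Let $J\in\mathcal J$ and $M=K(J)(1+|\gamma|)$. Then $\widehat\gamma_n(k,J)\in\mathcal U_k$ and*
$$\widehat\gamma_n(k,J)\stackrel d=\gamma+\sum_{l=1}^kb_l(Z_l-1)+R,$$
*where the $Z_l$ are i.i.d. standard exponential, the $b_l$ are constants, and*
$$\|R\|_2+\max_l|b_l|\le\frac{CM\ln^2k}{k},\qquad \Big|\Big(k\sum_lb_l^2\Big)^{1/2}-\big(\gamma^2+\tau^2(\gamma,J)\big)^{1/2}\Big|\le\frac{CM\ln^2k}{\sqrt k}.$$

The next theorem is the main result.

**Theorem 2.2.** *(i) For every $k\ge2$, $\gamma\in\mathbb R$ and $T\in\mathcal U_k$, we have $\mathrm{Var}_\gamma T\ge V(\gamma)/k$.*

*(ii) The estimator $\widehat\gamma_n^*(k)$ belongs to $\mathcal U_k$ for every $k\ge2$, and*
$$\lim_{k\to\infty}\ \sup_{\gamma\in\mathbb R}\Big|\frac{k\,\mathrm{Var}_\gamma\,\widehat\gamma_n^*(k)}{V(\gamma)}-1\Big|=0 .$$

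Outside the GP model we use a differentiated form of the second order condition of Li, Peng and Nadarajah (2008). Let $U(t)=F^\leftarrow(1-1/t)$ be locally absolutely continuous for large $t$, with
$$U'(t)=ct^{\gamma-1}(1+A(t)). \tag{2.1}$$
Here $c>0$, $\gamma\in\mathbb R$, $A$ is eventually of constant sign, and $|A|$ is regularly varying with index $\rho<0$.

**Theorem 2.3.** *Assume (2.1), and let $k\to\infty$, $k/n\to0$ and $\sqrt kA(n/k)\to\lambda\in\mathbb R$. Then*
$$\sqrt k\,(\widehat\gamma_n^*(k)-\gamma)\stackrel d\to N\Big(\frac{\lambda\rho\sqrt{V(\gamma)}}{(1-\rho)(\sqrt{V(\gamma)}-\rho)},\ V(\gamma)\Big).$$

We return to (1.1). The explicit law of Hill's estimator also has an invariant counterpart. With $Y_i=X_{(i)}-X_{(k+1)}$, put
$$S_k=\sum_{1\le i<j\le k}\ln\frac{(Y_i-Y_j)^2}{Y_iY_j},\qquad \widetilde\gamma_n(k)=\frac{2S_k}{k(k-1)} .$$
Note that $S_2=\xi_{12}$.

**Theorem 2.4.** *For all $k\ge2$ and $\gamma\in\mathbb R$,*
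$$S_k\stackrel d=\gamma\sum_{j=1}^{k-1}jZ_j+N_k, \tag{2.2}$$
*where $N_k$ is independent of the $Z_j$ and its law does not depend on $\gamma$. For imaginary $z$,*
$$\mathbb Ee^{zN_k}=\prod_{j=1}^{k-1}\frac{\Gamma(1-jz)\Gamma(1+(j+1)z)}{\Gamma(1+z)}. \tag{2.3}$$
*In particular $\widetilde\gamma_n(k)\in\mathcal U_k$, and its variance is $\{6(2k-1)\gamma^2+4\pi^2(k+1)\}/\{9k(k-1)\}$.*

Let $\Phi_\gamma$ be the d.f. of (2.2). It is continuous, and for fixed $x$ the value $\Phi_\gamma(x)$ decreases continuously from 1 to 0 as $\gamma$ increases. This gives the following.

**Corollary 2.1.** *For $0<\theta<1$, the set $\{g:\theta/2\le\Phi_g(S_k)\le1-\theta/2\}$ is a bounded, location and scale invariant interval. It covers $\gamma$ with probability exactly $1-\theta$.*

Except in the smallest case, the optimality in Theorem 2.2 cannot be made exact.

**Theorem 2.5.** *Up to null sets, $\mathcal U_2=\{\xi_{12}\}$. If $k\ge3$, no member of $\mathcal U_k$ has the smallest variance in $\mathcal U_k$ throughout a nonempty open interval of positive $\gamma$.*

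Finally we treat high quantiles and block maxima. Let $Y_1,Y_2,\dots$ be i.i.d. excesses over a known threshold, with law (1.1) and $\mu=0$. The level exceeded with probability $p\in(0,1)$ is $y_p=\sigma h_\gamma(t)$, where $t=\ln(1/p)$. Put
$$S=\ln\frac{(Y_1-Y_2)^2}{Y_1Y_2},\qquad \chi(\omega)=\frac{\Gamma(1-i\omega)\Gamma(1+2i\omega)}{\Gamma(1+i\omega)},\qquad D_\omega=1-\mathrm{Re}\,\frac{e^{i\omega S}}{\chi(\omega)},$$
$$Q_p=\frac{\ln(Y_1Y_2)}2+\ln t-\Gamma'(1)+\frac{t-1}2S+2\int_0^\infty D_\omega\Big(\Big\lfloor\frac t{2\pi\omega}\Big\rfloor-\frac1{e^{2\pi\omega}-1}\Big)\frac{d\omega}\omega .$$
We call a sequence of unbiased estimators efficient at a parameter point if $n$ times its variance tends to the Cramér–Rao bound for one observation.

**Theorem 2.6.** *(i) For all $p\in(0,1)$, $\sigma>0$ and $\gamma\in\mathbb R$, we have $\mathbb EQ_p=\ln y_p$. For each $p$ there are scale equivariant estimators of $\ln y_p$, based on $n\ge2$ excesses, that are exactly unbiased for all $(\sigma,\gamma)$ and efficient whenever $\gamma>-1/2$.*

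*(ii) For i.i.d. samples of size $n\ge4$ from $G_\gamma((x-\mu)/\sigma)$, there are location and scale invariant estimators of $\gamma$ that are exactly unbiased for all $(\mu,\sigma,\gamma)$ and efficient whenever $\gamma>-1/2$.*

## 3. Comparison study

Table 1 lists $k$ times the asymptotic variance in the GP model, at the three values of $\gamma$ simulated by Li, Peng and Nadarajah (2008). The entries come from Section 2 and, for the estimator of Pickands (1975), from its classical variance formula. No simulation is involved.

*Table 1. Invariant estimators based on the $k+1$ largest observations.*

| Estimator | $\gamma=0.5$ | $\gamma=1$ | $\gamma=2$ |
|---|---|---|---|
| $\widehat\gamma_n^*(k)$, equal to the bound $V(\gamma)$ | 2.25 | 4.00 | 9.00 |
| $\widehat\gamma_n(k,J)$ with $J(u)=6u(1-u)$ | 2.39 | 4.00 | 9.63 |
| $\widetilde\gamma_n(k)$ | 4.72 | 5.72 | 9.72 |
| Pickands, at levels $k/4,\ k/2,\ k$ | 15.2 | 18.7 | 30.5 |
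| Two-level Hill-type, with $k_0=o(k)$ | $\infty$ | $\infty$ | $\infty$ |

For heavy tails, location invariance adds exactly $1+2\gamma$ to Hill's variance $\gamma^2$, and exact unbiasedness adds nothing more. The fixed weight $6u(1-u)$ needs no preliminary estimate and is more than 93% efficient at all three values.

Two limitations should be noted. Exact unbiasedness refers to the GP and GEV models, and under (2.1) the approximation bias in Theorem 2.3 remains. Also, the efficient estimators of Theorem 2.6 come from a selection argument and, unlike (1.5) and $Q_p$, are not given in closed form.

## 4. Proofs

By invariance we take $X_{(i)}=h_\gamma(E_{(i)})$, where $E_{(1)}\ge\dots\ge E_{(n)}$ are exponential order statistics. The variables $Z_l=l(E_{(l)}-E_{(l+1)})$, with $E_{(n+1)}=0$, are i.i.d. standard exponential. Put $\ell=\ell_\gamma=\ln h_\gamma$. Then
$$L_{ij}=\gamma E_{(j+1)}+\ell(W_{ij}),\qquad W_{ij}=\sum_{l=i}^jZ_l/l, \tag{4.1}$$
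and $(W_{ij})_{i\le j}$ are distributed as the decreasing order statistics of $j$ exponentials. We first prove four lemmas.

**Lemma 4.1.** *For $x>0$ we have $\ell'>0$, $-x^{-2}\le\ell''\le0$ and $|\ell'(x)-1/x|\le|\gamma|$. Moreover $\tau(\gamma,J)$ is nondecreasing and $K(J)$-Lipschitz in $\gamma$, and $\tau(\gamma,J)/\gamma$ is nonincreasing for $\gamma>0$.*

*Proof.* We have
$$\ell'(x)=\frac\gamma{1-e^{-\gamma x}}=\frac\gamma2+\frac\gamma2\coth\frac{\gamma x}2 .$$
The first claims follow from $\sinh y\ge y$ and $0\le\coth y-1/y\le1$ for $y>0$. Since $|(y\coth y)'|\le1$, we also have $0\le\partial_\gamma\ell'_\gamma(x)\le1$. Finally, $\ell_\gamma'(x)/\gamma$ decreases in $\gamma>0$. The claims on $\tau$ follow because $\gamma/(1-u^\gamma)=\ell'_\gamma(-\ln u)$. □

**Lemma 4.2.** *Let $W=\sum\alpha_lZ_l$ be a convex combination, and let $\eta=\max\alpha_l$. Then $\|W-1-\ln W\|_2\le C\eta$ and $\|W-1\|_2+\|\ln W\|_2\le C\sqrt\eta$.*

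*Proof.* The Marcinkiewicz–Zygmund inequality gives $\|W-1\|_8^2\le C\sum\alpha_l^2\le C\eta$. By concavity, $(\ln W)_-\le\sum\alpha_l|\ln Z_l|$, so $\|(\ln W)_-\|_4\le C$. Now use $0\le x-1-\ln x\le4(x-1)^2(1+(\ln x)_-)$ and Hölder's inequality. □

**Lemma 4.3.** *Uniformly for $-1/2\le g\le1/\varepsilon$, we have $K(J_g)\le C\varepsilon^{-7}$ and, as $\varepsilon\to0$,*
$$\tau^2(g,J_g)\le1+2g+o(1)(1+g)^2. \tag{4.2}$$
*If also $g\to g_0<\infty$, then $J_g(u)\,du$ converges weakly to $(1+g_0)(1+2g_0)\varphi_{g_0}(u)\,du$ when $g_0>-1/2$, and to the point mass at $0$ when $g_0=-1/2$.*

*Proof.* Write $v=v(u)=\varepsilon+(1-\varepsilon)u$ and $N=\int_0^1\varphi_g(v)\,du$. We have
$$\varphi_g(v)=v^g\int_v^1y^{g-1}dy,\qquad \varphi_g'(v)=g\varphi_g(v)/v-v^{2g-1}.$$
Hence $\varphi_g$ and its first two derivatives are bounded by $C\varepsilon^{-5}$ on $[\varepsilon,1]$. With $g'=\max(g,1)$, we have $\varphi_g(v)\ge(1-v)/4$ for $v\ge1-1/(2g')$. So $N\ge1/(32g'^2)$, and the bound on $K(J_g)$ follows.

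Since $\ell_g'$ is decreasing and $u\le v$,
$$\varphi_g(v)\ell_g'(-\ln u)\le\varphi_g(v)\ell_g'(-\ln v)=v^g .$$
Thus $\tau(g,J_g)\le\|a\|_2/N$, where $a(u)$ is the mean of $y^g$ over $[\varepsilon,v(u)]$. It suffices to consider sequences with $g\to g_0\in[-1/2,\infty]$.

(a) Let $-1/2<g_0<\infty$. We have $a(u)\le2u^{\min(g,0)}$ and $\varphi_g(v)\le u^{2\min(g,0)}\ln(1/u)$. Dominated convergence gives $\|a\|_2^2\to(1+g_0)^{-2}(1+2g_0)^{-1}$ and $N\to(1+g_0)^{-1}(1+2g_0)^{-1}$. Both remaining claims follow.

(b) Let $g_0=-1/2$. By Fatou's lemma, $I=\int_0^1v^{2g}du\to\infty$. Since $a\le2v^g$ and $N\ge I-2$, we get $\tau^2\le4I/(I-2)^2\to0$. Since $N\to\infty$, also $J_g\to0$ uniformly on compact subsets of $(0,1]$.

(c) Let $g_0=\infty$. Separating the cases $v\ge2\varepsilon$ and $v<2\varepsilon$ gives $a\le2v^g/(1+g)+2^{-g}$. Hence $\|a\|_2^2\le Cg^{-3}$ and $\tau^2\le Cg=o(g^2)$. □

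**Lemma 4.4.** *Let $\bar\gamma$ be the point of $[-1/2,1/\varepsilon]$ nearest to $\gamma$. If $m\ge1$, then for all $\gamma\in\mathbb R$,*
$$\|\widetilde g-\gamma\|_2\le C(1+|\gamma|)k^{-1/5},\qquad \|\widehat g-\bar\gamma\|_2\le C\varepsilon^{-1}k^{-1/5}.$$

*Proof.* Put $\delta=m/k$, $W=W_{k_0+1,k-m}$ and $W'=W_{k-m+1,k}$. By (4.1) and Lemma 4.1,
$$\big|\delta(\widetilde g+1)-\gamma W'-\ln(W/W')\big|\le|\gamma|\,|W-W'| .$$
We have $\mathbb EW=\delta+3\delta^2/2+O(\delta^3)$ and $\mathbb EW'=\delta+\delta^2/2+O(\delta^3)$. Lemma 4.2 applies to $W/\mathbb EW$ and $W'/\mathbb EW'$ with $\eta\le2/m\le C\delta^4$. Therefore
$$\|\delta(\widetilde g+1)-(\gamma+1)\delta\|_2\le C(1+|\gamma|)\delta^2,$$
which is the first bound.

For the second bound, if $|\gamma|\le2/\varepsilon$, use $|\widehat g-\bar\gamma|\le|\widetilde g-\gamma|$. Otherwise $\widehat g\ne\bar\gamma$ forces $|\widetilde g-\gamma|\ge|\gamma|/2$, so $|\widehat g-\bar\gamma|\le4|\widetilde g-\gamma|/(\varepsilon|\gamma|)$. □

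*Proof of Theorem 2.1.* All $O$-constants in this proof are absolute, and $K=K(J)\ge1$. By (4.1),
$$\xi_{ij}=\gamma Z_j+j\ell(W_{i,j-1})-i\ell(W_{i+1,j})-(j-i)\ell(W_{ij}). \tag{4.3}$$
Delete at random one of $j$ i.i.d. exponentials. The $i$th largest of the rest is the original $(i+1)$th largest with probability $i/j$, and the original $i$th largest otherwise. So the last three terms of (4.3) have total mean zero. This recovers McRobie's identity $\mathbb E\xi_{ij}=\gamma$.

*Step 1: the coefficients.* Collecting terms gives $\widehat\gamma_n(k,J)=\sum_{i\le j\le k}c_{ij}L_{ij}$, where
$$(k-1)c_{ij}=(j+1)p_{i,j+1}1_{\{j<k\}}-d_{ij},\qquad d_{ij}=(i-1)p_{i-1,j}+(j-i)p_{ij},$$
and terms with a zero factor are omitted. Put $u_{ij}=(i-\frac12)/j$. The midpoint rule gives $p_{i,j+1}=J(u_{ij})/j+O(K/j^3)$ and, for $j\ge2$,
$$d_{ij}=\frac{i-1}{j-1}J\Big(\frac{i-3/2}{j-1}\Big)+\frac{j-i}{j-1}J\Big(\frac{i-1/2}{j-1}\Big)+O(K/j^2).$$
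The two arguments are within $O(1/j)$ of $u_{ij}$, and their weighted mean is $u_{ij}+(\frac12-u_{ij})/(j-1)^2$. Hence $d_{ij}=J(u_{ij})+O(K/j^2)$. It follows that
$$c_{ij}=a_j\Big\{\frac{J(u_{ij})}j+O\Big(\frac K{j^2}\Big)\Big\},\qquad a_j=\frac1k\ \ (j<k),\quad a_k=-1. \tag{4.4}$$

*Step 2: linearization.* By (4.3),
$$\widehat\gamma_n(k,J)=\frac\gamma{k-1}\sum_{l=2}^kZ_l+\sum_{i\le j\le k}c_{ij}\ell(W_{ij}).$$
Expand $\ell$ to first order at $w_{ij}=\mathbb EW_{ij}\ge(j-i+1)/j$. By Lemma 4.1, the remainder has modulus at most $x-1-\ln x$, where $x=W_{ij}/w_{ij}$. By Lemma 4.2, its $L^2$ norm is at most
$$\frac C{iw_{ij}}\le C\Big(\frac1i+\frac1{j-i+1}\Big).$$
Since the estimator has mean $\gamma$, the representation holds with $R$ equal to the centred weighted sum of these remainders. Thus
$$\|R\|_2\le CK\sum_j|a_j|\frac{\ln(2j)}j\le\frac{CK\ln^2k}k,\qquad b_l=\frac{\gamma1_{\{l\ge2\}}}{k-1}+\frac1l\sum_{j=l}^k\sum_{i=1}^lc_{ij}\ell'(w_{ij}).$$

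*Step 3: the linear part.* Put $f(u)=J(u)\ell'(-\ln u)$, $G(v)=\int_0^vf$ and $q(v)=G(v)/v$, so that $\tau=\|q\|_2$. Write
$$f(u)=\frac{J(u)}{1-u}\cdot\frac{1-u}{-\ln u}+J(u)\Big(\ell'(-\ln u)+\frac1{\ln u}\Big).$$
In each product the first factor is bounded by $K$ and is $K$-Lipschitz, because $J(1)=0$. The second factors are monotone, and are bounded by $1$ and $|\gamma|$ respectively. So $0\le f\le M$, and $f$ has total variation $O(M)$.

The point $e^{-w_{ij}}$ lies in $[(i-1)/j,i/j]$, so it may replace $u_{ij}$ in (4.4). Also $\ell'(w_{ij})\le|\gamma|+j/(j-i+1)$. Comparing a Riemann sum of $f$ with its integral, we obtain
$$\sum_{i=1}^lc_{ij}\ell'(w_{ij})=a_j\{G(l/j)+O(Mj^{-1}\ln k)\}.$$
Since $G$ is monotone, $\sum_{j=l}^{k-1}G(l/j)=l\int_{l/k}^1q(v)\,dv/v+O(M)$. Therefore
$$kb_l=\beta(l/k)+O(Ml^{-1}\ln^2k),\qquad \beta=\gamma+P-q,\quad P(t)=\int_t^1q(v)\frac{dv}v .$$
We have $|\beta(t)|\le M(2+\ln(1/t))$ and $|\beta'(t)|\le2M/t$. This gives the bound on $\max|b_l|$. It also shows that the step function $t\mapsto kb_{\lceil kt\rceil}$ is within $CMk^{-1/2}\ln^2k$ of $\beta$ in $L^2(0,1)$. The squared norm of this step function is $k\sum b_l^2$.

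Finally, $(tP)'=P-q$ and $(tP^2)'=(P-q)^2-q^2$, and both $tP$ and $tP^2$ vanish at $0$ and $1$. Hence $\|\beta\|_2^2=\gamma^2+\|q\|_2^2$. □

*Proof of Theorem 2.2.* (i) By (4.1) and invariance, we may regard $T$ as a function of $k$ i.i.d. variables $\sigma h_\gamma(E_i)$, with mean $\gamma$ for all $(\sigma,\gamma)$. Consider a path of parameters indexed by $t\ge0$, whose laws are absolutely continuous with respect to the law at $t=0$. Suppose the likelihood ratio of one observation has an $L^2$ derivative $s(E)$ at $t=0$. Then $\mathrm{Cov}(T,\sum s(E_i))$ is the derivative of $\mathbb ET$ along the path.

The path $(\sigma,\gamma)/(1+t)$ has ratio $(1+t)e^{-tE}$ and derivative $s_1=1-E$. The covariance is $-\gamma$, so $\mathrm{Var}\,T\ge\gamma^2/k$ by the Cauchy–Schwarz inequality.

Let $\gamma>-1/2$, $\gamma\ne0$, and put $H=h_{-\gamma}(E)\in L^2$. The path $(\sigma/(1+t),\gamma)$ has ratio $(1+t)(1+t\gamma H)_+^{-1-1/\gamma}$. The second factor is $(1+\gamma)H$-Lipschitz in $t$, so the $L^2$ derivative exists and equals $s_2=1-(1+\gamma)H$. Its covariance is $0$. Direct calculation gives $\mathbb Es_2^2=1/(1+2\gamma)$ and $\mathbb Es_1s_2=1/(1+\gamma)$. So $s_1-(1+2\gamma)s_2/(1+\gamma)$ has variance $\gamma^2/(1+\gamma)^2$ and covariance $-\gamma$. This gives $\mathrm{Var}\,T\ge(1+\gamma)^2/k$.

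For $\gamma=0$, the path $(\sigma,-t)$ has ratio $e^E(1-tE)_+^{1/t-1}$. For $t\le1/2$ this ratio is at most $e$, and its logarithm is $O(t(E+E^2))$ on $\{tE\le1/2\}$. By dominated convergence its $L^2$ derivative is $s_3=E-E^2/2$. Now $s_3-s_1$ has variance $1$ and covariance $-1$, so $\mathrm{Var}\,T\ge1/k$.

(ii) By (4.3), the $\xi_{ij}$ with $j\le k_0$ depend only on $Z_1,\dots,Z_{k_0}$. The variable $\widehat g$ depends only on the $Z_l$ with $l>k_0$. So Theorem 2.1 applies conditionally on $\widehat g$, and $\widehat\gamma_n^*(k)\in\mathcal U_k$.

In what follows, $o(1)$ is uniform in $\gamma$. We have $K(J_{\widehat g})\le C\varepsilon^{-7}=k^{o(1)}$, $k_0/k\to1$ and $1+|\gamma|\le3\sqrt{V(\gamma)}$. In view of (i) and Theorem 2.1, it suffices to show that
$$\gamma^2+\mathbb E\tau^2(\gamma,J_{\widehat g})\le(1+o(1))V(\gamma). \tag{4.5}$$
By Lemma 4.1,
$$\tau(\gamma,J_{\widehat g})\le\max(1,\varepsilon\gamma)\big\{\tau(\widehat g,J_{\widehat g})+C\varepsilon^{-7}|\widehat g-\bar\gamma|\big\}. \tag{4.6}$$
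Lemmas 4.3 and 4.4 then give
$$\mathbb E\tau^2(\gamma,J_{\widehat g})\le\max(1,\varepsilon\gamma)^2\big\{1+2\bar\gamma+o(1)(1+\bar\gamma)^2\big\}.$$
The right side is $o(1)$ for $\gamma\le-1/2$. It is $1+2\gamma+o(1)(1+\gamma)^2$ for $-1/2\le\gamma\le1/\varepsilon$, and $o(1)\gamma^2$ for $\gamma\ge1/\varepsilon$. This proves (4.5). □

*Proof of Theorem 2.3.* Take $X_{(i)}=U(e^{E_{(i)}})$. With probability tending to one,
$$X_{(i)}-X_{(j+1)}=c\int_{E_{(j+1)}}^{E_{(i)}}e^{\gamma x}(1+A(e^x))\,dx,\qquad i\le j\le k .$$
So $L_{ij}$ equals the right side of (4.1) plus $\ln c+\Delta_{ij}$, say. We have $(k/n)e^{E_{(k+1)}}\to1$ in probability, and $A(tx)/A(t)\to x^\rho$ uniformly for $x\ge1/2$. Hence, uniformly in $i\le j\le k$,
$$\Delta_{ij}=A(n/k)\big\{e^{\rho W_{j+1,k}}H(e^{-W_{ij}})+o_P(1)\big\},\qquad H(u)=\frac{h_{\gamma+\rho}(-\ln u)}{h_\gamma(-\ln u)},$$
where $W_{k+1,k}=0$. The function $H$ extends continuously to $[0,1]$.

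The $\Delta_{ij}$ change $\widetilde g$ by $O_P(k^{1/5-1/2})$, so $\widetilde g=\gamma+O_P(k^{-1/5})$. Moreover $\widehat g$ is still independent of $Z_1,\dots,Z_{k_0}$. Write
$$\widehat\gamma^*_n(k)=T^0+\sum c_{ij}\Delta_{ij},$$
where $T^0$ uses the same weights on the GP sample $h_\gamma(E_{(i)})$. By (4.2) and (4.6), $\gamma^2+\tau^2(\gamma,J_{\widehat g})\le V(\gamma)+o_P(1)$. The reverse inequality follows from Theorems 2.1 and 2.2(i). Theorem 2.1 and Lindeberg's theorem, applied conditionally on $\widehat g$, give $\sqrt k(T^0-\gamma)\stackrel d\to N(0,V(\gamma))$.

The $e^{-W_{ik}}$ are uniform order statistics. Thus $e^{-W_{j+1,k}}=j/k+o_P(1)$ and $e^{-W_{ij}}=i/j+o_P(1)$, uniformly for $j\ge\eta k$ with $\eta>0$ fixed. Apply (4.4) at level $k_0$. The indices $j<\eta k$ carry total weight at most $\eta+o(1)$, and the error terms carry total weight $o(1)$. Let $\nu$ be the weak limit in Lemma 4.3 for $g_0=\max(\gamma,-1/2)$. Then
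$$\sqrt k\sum c_{ij}\Delta_{ij}\stackrel P\to\lambda\Big(\int_0^1s^{-\rho}ds-1\Big)\int H\,d\nu=\frac{\lambda\rho}{1-\rho}\int H\,d\nu .$$
For $\gamma>-1/2$, the identity $\varphi_\gamma(u)=u^{2\gamma}h_\gamma(-\ln u)$ gives $\int H\,d\nu=(1+\gamma)/(1+\gamma-\rho)$. For $\gamma\le-1/2$, the integral is $H(0)=\gamma/(\gamma+\rho)$. Both values equal $\sqrt{V(\gamma)}/(\sqrt{V(\gamma)}-\rho)$. □

*Proof of Theorem 2.4.* Selberg's formula (see Forrester and Warnaar (2008)) states that
$$\int_{[0,1]^k}\prod_ix_i^{a-1}(1-x_i)^{b-1}\prod_{i<j}|x_i-x_j|^{2z}dx=\prod_{j=0}^{k-1}\frac{\Gamma(a+jz)\Gamma(b+jz)\Gamma(1+(j+1)z)}{\Gamma(a+b+(k+j-1)z)\Gamma(1+z)} .$$
It holds in particular for $\mathrm{Re}\,a>0$, $\mathrm{Re}\,b>0$ and $\mathrm{Re}\,z\ge0$. Take $z$ imaginary and $b=1-(k-1)z$. Then $a+b+(k+j-1)z=a+jz+1$. So the right side reduces to the product in (2.3) times $\prod_{j=0}^{k-1}(a+jz)^{-1}$.

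Since $S_k$ is symmetric and scale invariant, we may take $Y_i=h_\gamma(E_i)$ i.i.d. For $\gamma\ne0$, the variable $x_i=e^{-|\gamma|E_i}$ has density $\alpha x^{\alpha-1}$ on $(0,1)$, where $\alpha=1/|\gamma|$.

If $\gamma<0$, then $Y_i\propto1-x_i$, and $\mathbb Ee^{zS_k}$ is $\alpha^k$ times the above integral with $a=\alpha$. If $\gamma>0$, then $Y_i\propto(1-x_i)/x_i$, and the same holds with $a=\alpha-(k-1)z$. In both cases
$$\alpha^k\prod_{j=0}^{k-1}(a+jz)^{-1}=\prod_{j=1}^{k-1}(1-j\gamma z)^{-1}.$$
Letting $\gamma\to0$ shows that (2.3) is the transform of $S_k$ at $\gamma=0$. This proves (2.2). The mean and variance follow by differentiation, using $(\ln\Gamma)''(1)=\pi^2/6$. □

*Proof of Theorem 2.5.* Let $k=2$. Every invariant statistic is a function of $S_2$, so the difference of two members of $\mathcal U_2$ is $t(S_2)$, with $\mathbb E\,t(\gamma Z_1+N_2)=0$ for all $\gamma$. Uniqueness of Laplace transforms gives $\mathbb E\,t(s+N_2)=0$ for almost every $s>0$.

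Taking $\gamma=0$ shows that $e^{N_2}\stackrel d=4\Upsilon^2/(1-\Upsilon^2)$ with $\Upsilon$ uniform on $(0,1)$. So $N_2$ has density $2e^{x/2}(4+e^x)^{-3/2}$, and
$$\int t(x)e^{x/2}(4e^s+e^x)^{-3/2}dx=0\quad\text{for almost every }s>0,$$
with absolute convergence. Insert $\Gamma(\frac32)y^{-3/2}=\int_0^\infty\theta^{1/2}e^{-\theta y}d\theta$ and use Laplace uniqueness twice more. This gives $t=0$ almost everywhere.

Now let $k\ge3$. The ordered excesses lie in the cone $\Omega=\{y_1>\dots>y_k>0\}$. For invariant statistics we may take their density to be $p_{\sigma,\gamma}(y)=k!\prod f(y_i)$, where $f$ is the density of (1.1) with $\mu=0$. Consider the formally self-adjoint operator
$$\mathcal D=(y_1-y_2)\partial_1\partial_2+(y_2-y_3)\partial_2\partial_3+(y_3-y_1)\partial_3\partial_1 .$$
All derivatives below are taken in the sense of distributions. Since $(\sigma+\gamma y)f=1-F$, we have $(\sigma+\gamma y)f'=-(1+\gamma)f$ on $(0,\infty)$. This yields the Euler–Poisson–Darboux equations
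$$\gamma(y_i-y_j)\partial_i\partial_jp=(1+\gamma)(\partial_i-\partial_j)p .$$
Summing cyclically gives $\mathcal Dp_{\sigma,\gamma}=0$ for all $\sigma$ and all $\gamma\neq0$. The same is immediate for $\gamma=0$.

For $\phi\in C_c^\infty(\Omega)$, the statistic $Z_\phi(y)=\int_0^\infty(\mathcal D\phi)(cy)\,dc/c$ is therefore bounded and invariant, with mean zero for every $\gamma$. Suppose that $T\in\mathcal U_k$ has minimal variance for all $\gamma$ in an open interval $I\subset(0,\infty)$. Then $\mathbb E_\gamma TZ_\phi=0$ for all $\phi$ and all $\gamma\in I$. This means $\mathcal D(T\bar p_\gamma)=0$, where
$$\bar p_\gamma(y)=\int_0^\infty p_{\sigma,\gamma}(y)\frac{d\sigma}\sigma\ \propto\ \int_0^\infty\theta^{k-1}\prod_i(1+\theta y_i)^{-1-1/\gamma}d\theta .$$
The function $\bar p_\gamma$ is smooth, and it satisfies $\mathcal D\bar p_\gamma=0$ and $y\cdot\nabla\bar p_\gamma=-k\bar p_\gamma$. Let $B$ be the symmetric $k\times k$ matrix with $B_{12}=y_1-y_2$, $B_{23}=y_2-y_3$, $B_{31}=y_3-y_1$, and zeros elsewhere. The product rule gives
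$$(B\nabla T-k^{-1}y\,\mathcal DT)\cdot\nabla\bar p_\gamma=0,\qquad\gamma\in I. \tag{4.7}$$

At each $y\in\Omega$, the vectors $\nabla\bar p_\gamma(y)$, $\gamma\in I$, span $\mathbb R^k$. Indeed, let $c$ be orthogonal to all of them. Laplace uniqueness in the variable $\sum\ln(1+\theta y_i)$ gives $\sum c_j/(1+\theta y_j)=0$ for all $\theta>0$. The $y_j$ are distinct, so $c=0$. Thus, locally, $k$ of these gradients form a smooth invertible matrix, and (4.7) yields
$$B\nabla T=k^{-1}y\,\mathcal DT. \tag{4.8}$$

If $k\ge4$, the fourth row of (4.8) gives $\mathcal DT=0$. If $k=3$, put $\Delta=(y_1-y_2)(y_2-y_3)(y_3-y_1)$ and $z_1=y_1(y_2-y_3)^2$, with $z_2,z_3$ defined cyclically. Then $Bz=-\Delta y$, while $y\cdot\nabla T=0$ by scale invariance. Multiplying (4.8) by $z$ gives $(z\cdot y)\mathcal DT=0$, so again $\mathcal DT=0$.

The upper left $3\times3$ block of $B$ has determinant $2\Delta\ne0$. Hence $\partial_1T=\partial_2T=\partial_3T=0$. The argument applies to any three coordinates, so $T$ is constant. This contradicts unbiasedness. □

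*Proof of Theorem 2.6.* *Step 1: unbiased kernels.* By Theorem 2.4, $\mathbb Ee^{i\omega S}=\chi(\omega)/(1-i\omega\gamma)$. Hence
$$\mathbb ED_\omega=\frac{\omega^2\gamma^2}{1+\omega^2\gamma^2}=\mathbb E\{1-\cos(\omega\gamma E)\}.$$
We have $\chi(\omega)=1+O(\omega^2)$ and $|\chi(\omega)|^2=2\pi\omega/\sinh(2\pi\omega)$. So $|D_\omega|\le C\omega^2(1+S^2)$ for $\omega\le1$, and $|D_\omega|\le Ce^{\pi\omega}$ for $\omega\ge1$. The integral in $Q_p$ therefore converges absolutely and is bounded by a multiple of $1+S^2$. In particular, $Q_p$ has all moments.

Let
$$\Lambda(s)=\ln\frac{e^s-1}s=\frac s2+\sum_{j\ge1}\ln\Big(1+\frac{s^2}{4\pi^2j^2}\Big).$$
Then $\ln y_p=\ln\sigma+\ln t+\Lambda(\gamma t)$ and $\mathbb E\ln Y_1=\ln\sigma+\Gamma'(1)+\mathbb E\Lambda(\gamma E)$. For $a>0$,
$$\ln(1+a^2\gamma^2)=2\int_0^a\mathbb ED_\omega\frac{d\omega}\omega,\qquad \ln\Big(1+\frac{s^2}{a^2}\Big)=2\int_0^\infty(1-\cos\omega s)e^{-a\omega}\frac{d\omega}\omega .$$
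Sum the first identity over $a=t/(2\pi j)$ and the second over $a=2\pi j$. This gives
$$\Lambda(\gamma t)=\frac{\gamma t}2+2\int_0^\infty\mathbb ED_\omega\Big\lfloor\frac t{2\pi\omega}\Big\rfloor\frac{d\omega}\omega,\qquad \mathbb E\Lambda(\gamma E)=\frac\gamma2+2\int_0^\infty\frac{\mathbb ED_\omega}{e^{2\pi\omega}-1}\frac{d\omega}\omega .$$
Since $\mathbb ES=\gamma$, we obtain $\mathbb EQ_p=\ln y_p$. In case (i), put $T_0=Q_p$.

In case (ii) we use max-stability, which also underlies the estimator of Stoev et al. (2011). Put
$$T_0=\log_2\frac{|\max(X_1,X_2)-\max(X_3,X_4)|}{|X_1-X_3|}.$$
The numerator is distributed as $2^\gamma$ times the denominator, so $\mathbb ET_0=\gamma$. Write $X_i=h_\gamma(W_i)$ with $W_i$ Gumbel. The mean value theorem gives
$$\big|\ln|X_1-X_3|\big|\le\big|\ln|W_1-W_3|\big|+|\gamma|(|W_1|+|W_3|).$$
So all moments of $T_0$ are locally bounded in $\gamma$.

*Step 2: unbiased estimators of zero.* In both cases, denote the observations by $X_i$, with d.f. $F$ and density $f$. From now on $m$ is an arbitrary integer. For $r\in\{2,3\}$, form $m$ values $M_1,\dots,M_m$ from $X_1,\dots,X_{rm}$. In case (i) take the $m$ largest. In case (ii) take the maxima of $m$ disjoint blocks of size $r$. Up to order, these values are an increasing affine image, possibly random, of an i.i.d. sample from $F$.

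Let $\psi$ be the indicator of $\{x_{c,m}-x_{b,m}\le\theta(x_{b,m}-x_{a,m})\}$. Here $x_{j,m}$ is the $j$th smallest of $m$ values, $a<b<c$, and $\theta$ is rational. Then
$$\psi(X_1,\dots,X_m)-\psi(M_1,\dots,M_m) \tag{4.9}$$
is bounded and invariant, and has mean zero for all parameters. Let $\mathcal N$ be the countable set of rational linear combinations of the kernels (4.9).

Fix a parameter with $\gamma>-1/2$; we may take $\mu=0$ and $\sigma=1$. For a kernel $T$, put $\Pi T(x)=\sum_i\mathbb E(T-\mathbb ET\mid X_i=x)$. Let $\mathcal S$ be the orthogonal complement of $\Pi\mathcal N$ among the centred functions in $L^2(F)$. We claim that $\mathcal S$ is the span of the scores.

The inner product of $\Pi T$ with a score is the corresponding derivative of $\mathbb ET$, for $T=T_0$ and for $T\in\mathcal N$. In case (i) this follows from the paths in the proof of Theorem 2.2(i). In case (ii) the model is differentiable in quadratic mean with nonsingular information (Bücher and Segers (2017)). The identity then holds for every statistic with locally bounded second moment (Ibragimov and Has'minskii (1981), Section I.7). So $\mathcal S$ contains the scores. It remains to show that $\dim\mathcal S\le2$ in case (i) and $\dim\mathcal S\le3$ in case (ii).

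*Step 3: the dimension of $\mathcal S$.* Let $s\in\mathcal S$. On the interior of the support put $R(x)=f(x)^{-1}\int_{-\infty}^xs\,dF$, which determines $s$. Fix interior points $x_1<x_2<x_3$, and set
$$\theta=\frac{x_3-x_2}{x_2-x_1},\qquad \kappa=(\theta,-1-\theta,1),\qquad y_i=r^\gamma x_i+h_\gamma(\ln r).$$
In $\psi$, use the ranks $\lceil mF(x_i)\rceil$ and a rational $\theta_m=\theta+O(1/m)$. Let $G_m$ be the statistic
$$\sqrt m\,\{x_{c,m}-x_{b,m}-\theta_m(x_{b,m}-x_{a,m})\}$$
computed from $X_1,\dots,X_m$. Let $G_m'$ be $r^{-\gamma}$ times the same statistic computed from $M_1,\dots,M_m$. Put $\Sigma_m=m^{-1/2}\sum_{i\le rm}s(X_i)$.

By the Bahadur representation of sample quantiles, $(G_m,\Sigma_m)$ and $(G_m',\Sigma_m)$ have centred normal limits. The limiting covariances are $-\sum\kappa_iR(x_i)$ and $-r^{-\gamma}\sum\kappa_iR(y_i)$. The first coordinates have the same positive limiting variance, since the slope of the affine map in Step 2 tends to $r^\gamma$.

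Orthogonality to (4.9) says that $\mathbb E\,1_{\{G_m\le0\}}\Sigma_m=\mathbb E\,1_{\{G_m'\le0\}}\Sigma_m$. As $\Sigma_m$ is bounded in $L^2$, this identity passes to the limit, so the two covariances agree. This holds for all triples $x_1<x_2<x_3$. Hence $R(x)-r^{-\gamma}R(r^\gamma x+h_\gamma(\ln r))$ is affine in $x$.

Put $\zeta(w)=e^{-\gamma w}R(h_\gamma(w))$, where $w>0$ in case (i) and $w\in\mathbb R$ in case (ii). We have shown that $\zeta(w+\ln r)-\zeta(w)$ is a linear combination of $1$ and $h_{-\gamma}(w)$. So the distribution $\zeta''+\gamma\zeta'$ has the incommensurable periods $\ln2$ and $\ln3$, and is therefore constant. (On the half-line, first extend it with period $\ln 2$.) Thus $\zeta$ lies in a fixed three-dimensional space containing the constants. In case (i) we also have $\zeta(0+)=0$, which removes one dimension. This proves the claim.

*Step 4: selection.* Enumerate the symmetrized kernels in $T_0+\mathcal N$ as $T_1,T_2,\dots$, with degrees $d_l$, and put $v_l=\|\Pi T_l\|_2^2$. Then $\inf_lv_l$ is the squared norm of the projection of $\Pi T_0$ on $\mathcal S$. By Steps 2 and 3, this is the Cramér–Rao bound.

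Let $\mathbf X'$ and $\mathbf X''$ be disjoint blocks of $d_l-1$ observations other than $X_1,X_2$. Then $v_l$ is the mean of the invariant kernel
$$\tfrac12d_l^2\{T_l(X_1,\mathbf X')-T_l(X_2,\mathbf X')\}\{T_l(X_1,\mathbf X'')-T_l(X_2,\mathbf X'')\}.$$
Let $\widehat v_l$ be its U-statistic on the first $n_1=\lfloor\sqrt n\rfloor$ observations. Let $U_l$ be the U-statistic of $T_l$ on the other $n_2=n-n_1$ observations. By Hoeffding's (1948) variance formula, there are constants $C_l$, independent of the parameters, such that for $n_1\ge2d_l$,
$$\mathbb E|\widehat v_l-v_l|\le C_lB_0/\sqrt{n_1},\qquad v_l\le n_2\mathrm{Var}\,U_l\le v_l+C_lB_0/n_2,$$
where $B_0=1+\|T_0\|_4^2$.

Let $l_n\le n$ be the largest integer such that $\max_{l\le l_n}2d_l\le n_1$ and $\sum_{l\le l_n}C_l\le n_1^{1/4}$. Then $l_n\to\infty$. Let $\widehat l$ be the first minimizer of $\widehat v_l$ over $l\le l_n$, and take $U_{\widehat l}$ as the estimator. For the finitely many $n$ with $l_n=0$, take the U-statistic of $T_0$.

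The index $\widehat l$ is invariant and independent of the $U_l$. So the estimator is exactly unbiased for all parameters, and it has the required invariance or equivariance. Finally,
$$\inf_lv_l\le n_2\mathrm{Var}\,U_{\widehat l}\le\min_{l\le l_n}v_l+2B_0n_1^{-1/4}+B_0n_1^{1/4}/n_2\longrightarrow\inf_lv_l .$$
Since $n_2/n\to1$, the estimator is efficient. □
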